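# A convexity proof of the convergence of variational Bayesian approximations for exponential family models with missing values

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Wang and Titterington that, in an exponential family model with missing values, the variational Bayes iteration converges locally to the true parameter with probability 1 in the large-sample limit. The proof rests on convexity, and uses neither the Jacobian of the iteration nor a Laplace expansion. The original statement omits a hypothesis, local identifiability, without which it is false. We prove that this hypothesis is necessary and sufficient, and we also recover the asymptotic normality of the variational posterior.

## 1 INTRODUCTION

For exponential families with latent variables and conjugate priors, variational Bayes leads to a simple fixed-point iteration; see Ghahramani and Beal (2000) and Beal (2003). Theorem 1 of Wang and Titterington (2004) asserts that this iteration converges locally to the true parameter as the sample grows. Their proof finds the limiting Jacobian of the update. This takes a long differentiation of conditional expectations and a second-order Laplace expansion, whose hypotheses must also be verified.

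Later work has treated related questions in wider settings. Han and Yang (2019) and Zhang and Yang (2023) obtained normal approximations to mean-field posteriors, and the latter also proved geometric convergence of the algorithm. Both assume nonsingular Fisher information and some global regularity. Bhattacharya, Pati and Yang (2023) and Caprio, Corenflos and Power (2026) proved contraction towards a given variational fixed point, under inequalities that have to be checked for the model at hand.

In this paper we use the fact that the update is a composition of the gradients of two convex functions. One of these functions converges by the law of large numbers, and the other because $L^\alpha$ norms tend to the supremum norm. By convexity the gradients converge too, so the update tends uniformly to the population EM map. That map decreases the Kullback-Leibler divergence, and the theorem follows.

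Several of these ideas are borrowed. The EM map and its descent property go back to Sundberg (1976) and Dempster, Laird and Rubin (1977). Its convex structure is exploited by Yuille and Rangarajan (2003) and Kunstner, Kumar and Schmidt (2021). Balakrishnan, Wainwright and Yu (2017) compare sample and population iterations, and Romero, Das, Chen and Pequito (2020) give a Lyapunov argument for EM at a fixed point assumed to be isolated. Obtaining uniformity from convexity is a familiar device; see Pollard (1991).

The original theorem needs a correction, which we explain in Remarks 1 and 2. Once repaired, its proof covers only nonsingular Fisher information. For that case our proof is elementary and lies wholly in Section 3. The appendices use the classical gradient inequality of Łojasiewicz for two points that the original argument does not establish: singular information, and the existence of a limit of the iterates at a fixed sample size.

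## 2 THE MODEL AND THE VARIATIONAL APPROXIMATION

The setting is that of Wang and Titterington (2004). The pair $(x,y)$ has density

$$p(x,y|\theta)=f(x,y)\exp\{\theta^\top u(x,y)-\psi(\theta)\},\qquad \theta\in\Theta,$$

where $\Theta\subseteq\mathbb R^m$ is open and the Hessian $D^2\psi$ is positive definite on $\Theta$. The prior density is proportional to $\exp\{\theta^\top\beta_0-\alpha_0\psi(\theta)\}$. Independent pairs $(x_i,y_i)$ are drawn under the true value $\theta^*\in\Theta$, and we see $y_1,\dots,y_n$ only. An expectation without a subscript is taken under $\theta^*$.

The variational approximation makes the parameter independent of the latent variables, and updates the two factors alternately. If the factor for the parameter currently has mean $\theta$, then the factor for $x_i$ becomes $p(x_i|y_i,\theta)$. The factor for the parameter then becomes

$$q(t)\propto\exp\{t^\top\beta-\alpha\psi(t)\},\quad t\in\Theta,\qquad \alpha=n+\alpha_0,\quad \beta=\beta_0+\sum_{i=1}^n\mathbb E_\theta[u|y_i].\tag{1}$$

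Writing $\Phi_n(\theta)$ for the mean of (1), we obtain the algorithm

$$\theta^{(k+1)}=\Phi_n(\theta^{(k)}).\tag{2}$$

We call $\theta^*$ *locally identifiable* if, in some neighbourhood of $\theta^*$, no other value gives the same distribution to $y$. The Fisher information matrices of $(x,y)$ and of $y$ are

$$H=D^2\psi(\theta^*)=\operatorname{Var}(u),\qquad J=\operatorname{Var}(\mathbb E[u|y]).$$

**Remark 1.** Local convergence can fail without identifiability, and does so in the example of Remark 1 of Wang and Titterington (2004). Let $x\sim\mathcal N(\theta_1,1)$ and $y-x\sim\mathcal N(\theta_2,1)$ be independent, and take $\Theta=\mathbb R^2$, $\alpha_0=1$ and $\beta_0=0$. Then $u=(x,y-x)^\top$, the density (1) is $\mathcal N(\beta/\alpha,I/\alpha)$, and

$$\mathbb E_\theta[u|y]=\theta+\tfrac12(y-\theta_1-\theta_2)(1,1)^\top .$$

Each step of (2) multiplies $\theta_1-\theta_2$ by $n/(n+1)$, whatever the data. For $\theta^*=(1,0)^\top$ and every $n$, the iterates therefore approach the diagonal, even when started at $\theta^*$.

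**Remark 2.** The error arises in equation (14) of that paper, where the limit of $n$ times the covariance of (1) carries a spurious factor $1/2$. In the example this limit is visibly $I$. Without the factor, their limiting Jacobian is $I-H^{-1}J$, which is a contraction in some norm only if $J$ is nonsingular. Local identifiability is a weaker requirement. For instance, let $x\sim\mathcal N(\theta,1)$ and $y|x\sim\mathcal N(x^2,1)$. Then $\theta^*=0$ is identifiable because $\mathbb E_\theta y=1+\theta^2$, but $J=0$ by symmetry.

## 3 CONVERGENCE OF THE ITERATIVE ALGORITHM

We use two textbook facts.

(F1) The logarithm of the Laplace transform of a nonzero measure is convex. On an open set where it is finite it is analytic, and its gradient and Hessian are the mean and covariance of the exponentially tilted distribution (Brown, 1986, Chapters 1 and 2).

(F2) Let $F,F_1,F_2,\dots$ be finite differentiable convex functions on an open convex subset of $\mathbb R^m$. If $F_n\to F$ on a dense subset, then $DF_n\to DF$ uniformly on compact subsets (Rockafellar, 1970, Theorems 10.8 and 25.7).

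Let $\Phi_n^k$ denote the $k$th iterate of $\Phi_n$.

**Theorem 1.** *If $\theta^*$ is locally identifiable, then it has a non-random compact neighbourhood $U$ such that, with probability 1, $\Phi_n(U)\subseteq U$ for all large $n$ and*

$$\lim_{n,k\to\infty}\ \sup_{\theta\in U}\|\Phi_n^k(\theta)-\theta^*\|=0.\tag{3}$$

*Conversely, if (3) holds with probability 1 for some neighbourhood $U$, then $\theta^*$ is locally identifiable.*

No relation between $n$ and $k$ is imposed in (3).

*Proof.* Translate the parameter and replace $f$ by the true density, so that $\theta^*=0$ and $\psi(\theta)=\log\mathbb E e^{\theta^\top u}$. This merely translates the iterates. The last formula extends $\psi$ to a convex function on $\mathbb R^m$, possibly taking the value $+\infty$. Define

$$\kappa(\theta,y)=\log\mathbb E[e^{\theta^\top u}|y],\qquad K(\theta)=\mathbb E\,\kappa(\theta,y).$$

By (F1), $D\kappa$ and $D^2\kappa$ are the mean and covariance of $u$ under $p(x|y,\theta)=e^{\theta^\top u-\kappa}p(x|y,0)$.

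Choose $\delta>0$ so that $\{\|\theta\|\le2\delta\}\subset\Theta$ and $\mathbb Ee^{6\delta\|u\|}<\infty$, and put $w=\mathbb E[e^{2\delta\|u\|}|y]$. Jensen's inequality gives

$$\mathbb Ew^3<\infty,\qquad |\kappa(\theta,y)|\le\log w\quad\text{for }\|\theta\|\le2\delta.\tag{4}$$

Since $(1+\|u\|^2)e^{\delta\|u\|}\le Ce^{2\delta\|u\|}$, both $D\kappa$ and $D^2\kappa$ are bounded by a multiple of $w^2$ on $V=\{\|\theta\|<\delta\}$. Hence $K$ is convex and $C^2$ on $V$, with

$$DK(0)=\mathbb Eu=D\psi(0),\qquad D^2K(0)=\mathbb E\operatorname{Var}(u|y)=H-J.\tag{5}$$

*Step 1: the limit of $\Phi_n$.* Let $S$ be an open ball about $D\psi(0)$ on which $D\psi$ has a smooth inverse with values in $V$. For $n>-\alpha_0$ define the convex functions

$$K_n(\theta)=\frac1\alpha\Big\{\theta^\top\beta_0+\sum_{i=1}^n\kappa(\theta,y_i)\Big\},\qquad A_n(s)=\frac1\alpha\log\int_\Theta e^{\alpha\{t^\top s-\psi(t)\}}dt$$

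on $V$ and $S$ respectively. By (F1), $DK_n(\theta)=\beta/\alpha$, and $DA_n(\beta/\alpha)$ is the mean of (1). Thus

$$\Phi_n=DA_n\circ DK_n.$$

By the strong law of large numbers, with probability 1, $K_n\to K$ at every rational point of $V$. We work on this event from now on.

For $s\in S$, the concave function $t\mapsto t^\top s-\psi(t)$ has a strict maximum at $(D\psi)^{-1}(s)$, and so decreases at least linearly at infinity. Its exponential is therefore bounded and integrable, and $A_n(s)$ is the logarithm of the $L^\alpha(\Theta)$ norm of this exponential. These norms tend to the supremum norm, so

$$A_n(s)\to A(s)=\max_t\{t^\top s-\psi(t)\},\qquad\text{where } DA=(D\psi)^{-1}.$$

Take a closed ball $B\subset V$ about $0$ with $DK(B)\subset S$. Applying (F2) to $K_n$ and to $A_n$, we conclude that $\Phi_n$ is defined on $B$ for large $n$ and that

$$\Phi_n\to M=(D\psi)^{-1}\circ DK\quad\text{uniformly on }B.\tag{6}$$

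The limit $M$ is the population EM map. It is continuous, and $M(0)=0$.

*Step 2: descent.* Since $p(y|\theta)/p(y|0)=e^{\kappa-\psi}$, the function $L=\psi-K$ is the Kullback-Leibler divergence between the distributions of $y$ under $0$ and $\theta$. In particular $L\ge0=L(0)$. The fixed points of $M$ are exactly the stationary points of $L$ in $B$. If $\theta'=M(\theta)\ne\theta$, then strict convexity of $\psi$ and convexity of $K$ give

$$\psi(\theta')-\psi(\theta)<D\psi(\theta')^\top(\theta'-\theta)=DK(\theta)^\top(\theta'-\theta)\le K(\theta')-K(\theta),$$

that is, $L(\theta')<L(\theta)$.

The stationary point $0$ of $L$ is isolated. For nonsingular $J$ this is immediate, because $D^2L(0)=J$ by (5). For singular $J$ it is proved in Appendix A. After shrinking $B$, we therefore have

$$0\le L(M(\theta))<L(\theta)\qquad\text{for }\theta\in B\setminus\{0\}.\tag{7}$$

*Step 3: the descent persists for $\Phi_n$.* By (7), the compact neighbourhoods $U_b=\{\theta\in B:L(\theta)\le b\}$ shrink to $\{0\}$ as $b\downarrow0$. Fix $a>0$ so small that $M$ maps $U=U_a$ into the interior of $B$, and let $0<b\le a$. The continuous function $\max\{L,b\}-L\circ M$ is positive on $U$, so it is at least $2\eta$ there for some $\eta>0$. By (6), for all large $n$ and all $\theta\in U$,

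$$\Phi_n(\theta)\in B,\qquad L(\Phi_n(\theta))\le\max\{L(\theta),b\}-\eta.$$

Hence $\Phi_n(U)\subseteq U$, and by induction $L(\Phi_n^k(\theta))\le\max\{a-k\eta,b\}$. Thus $\Phi_n^k(U)\subseteq U_b$ for all large $n$ and all $k\ge a/\eta$. As $b$ is arbitrary, (3) follows.

For the converse, note that (6) did not use identifiability. Suppose that some $\theta\neq0$ in the interior of $B\cap U$ gives $y$ its true distribution. Then $\theta$ minimises $L$, so $M(\theta)=\theta$. By (6), $\Phi_n^k(\theta)\to\theta$ as $n\to\infty$ for every fixed $k$, which contradicts (3). $\square$

**Remark 3.** For nonsingular $J$ we also obtain a geometric rate. By (5), $DM(0)=I-H^{-1}J$. This matrix is self-adjoint for the inner product defined by $H$, and its eigenvalues lie in $[0,1)$. Let $\lambda<1$ exceed all of them, and write $\|v\|_H^2=v^\top Hv$. Then (6) gives, on a fixed neighbourhood of $\theta^*$,

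$$\|\Phi_n(\theta)-\theta^*\|_H\le\lambda\|\theta-\theta^*\|_H+\varepsilon_n,\qquad \varepsilon_n=\sup_B\|\Phi_n-M\|_H\to0\quad\text{a.s.}$$

This is the recursion with which the original proof ends, with the constant corrected.

## 4 ASYMPTOTIC NORMALITY OF THE VARIATIONAL POSTERIOR

Suppose that $\theta^*$ is locally identifiable, and start (2) anywhere in $U$. We show in Appendix B that, for every large $n$, the iterates converge to a fixed point $\tilde\theta_n$, which is the variational Bayesian estimator. By Theorem 1, $\tilde\theta_n\to\theta^*$ with probability 1.

The variational posterior $q_n$ is the density (1) computed from $\theta=\tilde\theta_n$. Let $\hat\theta_n$ be its mode, and put $\Sigma_n=[\alpha D^2\psi(\hat\theta_n)]^{-1}$. The usual rescaling argument for log-concave densities now applies.

**Theorem 2.** *With probability 1, $\hat\theta_n\to\theta^*$ and the total variation distance between $q_n$ and $\mathcal N(\hat\theta_n,\Sigma_n)$ tends to zero.*

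*Proof.* We keep the normalisation $\theta^*=0$. By Step 1, $DK_n(\tilde\theta_n)\to D\psi(0)$, so $\hat\theta_n=(D\psi)^{-1}(DK_n(\tilde\theta_n))\to0$. Under $q_n$, the variable $z=\sqrt\alpha(t-\hat\theta_n)$ has density proportional to $e^{-g_n(z)}$, where

$$g_n(z)=\alpha\{\psi(\hat\theta_n+z/\sqrt\alpha)-\psi(\hat\theta_n)\}-\sqrt\alpha\,z^\top D\psi(\hat\theta_n),$$

on a set that eventually contains any given ball.

By Taylor's theorem, $g_n(z)\to z^\top Hz/2$ uniformly on bounded sets. Hence there is $c>0$ such that $g_n\ge c$ on the unit sphere for large $n$. As $g_n$ is convex and nonnegative with $g_n(0)=0$, it follows that $e^{-g_n(z)}\le e^{c-c\|z\|}$ for all $z$. By dominated convergence, the density of $z$ tends in $L^1$ to that of $\mathcal N(0,H^{-1})$. So does the density of $\mathcal N(0,\alpha\Sigma_n)$, because $\alpha\Sigma_n\to H^{-1}$. $\square$

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531–547.

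Attouch, H., Bolte, J., Redont, P. and Soubeyran, A. (2010). Proximal alternating minimization and projection methods for nonconvex problems. *Math. Oper. Res.* 35, 438–457.

Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.* 45, 77–120.

Beal, M. J. (2003). *Variational Algorithms for Approximate Bayesian Inference.* PhD thesis, University of London.

Bhattacharya, A., Pati, D. and Yang, Y. (2023). On the convergence of coordinate ascent variational inference. arXiv:2306.01122.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families.* Institute of Mathematical Statistics.

Caprio, R., Corenflos, A. and Power, S. (2026). Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Statist. Soc. B* 39, 1–38.

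Ghahramani, Z. and Beal, M. J. (2000). Propagation algorithms for variational Bayesian learning. *Advances in Neural Information Processing Systems* 13.

Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

Kunstner, F., Kumar, R. and Schmidt, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*. arXiv:2011.01170.

Łojasiewicz, S. (1965). *Ensembles semi-analytiques.* IHÉS notes.

Noll, D. (preprint). Convergence of the EM algorithm via proximal techniques. Université de Toulouse.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Romero, O., Das, S., Chen, P.-Y. and Pequito, S. (2020). A dynamical systems approach for convergence of the Bayesian EM algorithm. arXiv:2006.12690.

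Sundberg, R. (1976). An iterative method for solution of the likelihood equations for incomplete data from exponential families. *Comm. Statist. Simulation Comput.* 5, 55–64.

Wang, B. and Titterington, D. M. (2004). Convergence and asymptotic normality of variational Bayesian approximations for exponential family models with missing values. *Proc. 20th Conference on Uncertainty in Artificial Intelligence.* arXiv:1207.4159.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.

Yuille, A. L. and Rangarajan, A. (2003). The concave-convex procedure. *Neural Computation* 15, 915–936.

Zhang, Y. and Yang, Y. (2023). Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.

## Appendix A

Here we complete Step 2 for singular $J$. Both appendices use the notation of Section 3 and the following inequality of Łojasiewicz (1965). If $G$ is real analytic near $z_0$, then there are $\gamma\in(0,1)$ and $C>0$ such that

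$$|G(z)-G(z_0)|^\gamma\le C\|DG(z)\|\qquad\text{for all $z$ near }z_0.\tag{8}$$

We have not shown $L$ to be analytic, so we apply (8) to the chi-squared divergence instead. Comparing the Kullback-Leibler divergence with an analytic squared distance is an idea from singular learning theory; see Watanabe (2009).

**Lemma 1.** *If $\theta^*=0$ is locally identifiable, then it is an isolated stationary point of $L$.*

*Proof.* For $\theta\in V$, write $\rho=e^{\kappa-\psi}$ for the likelihood ratio and $\sigma=D\kappa-D\psi$ for the score. Put $\chi(\theta)=\mathbb E(\rho-1)^2$. If $u'$ is a conditionally independent copy of $u$ given $y$, then

$$1+\chi(\theta)=e^{-2\psi(\theta)}\,\mathbb Ee^{\theta^\top(u+u')}.$$

This is finite by (4), and hence analytic on $V$ by (F1).

For a unit vector $v$, convexity and (4) give

$$\delta\,v^\top D\kappa(\theta,y)\le\kappa(\theta+\delta v,y)-\kappa(\theta,y)\le2\log w.$$

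Also $\rho$ is at most a multiple of $w$. So for every $j>0$ the quantity $(1+\rho^2)(1+\|\sigma\|)^j$ is bounded on $V$ by a multiple of the integrable variable $w^3$. We may therefore differentiate under the expectation, and find

$$\mathbb E[\rho\sigma]=D\,\mathbb E\rho=0,\qquad DL=-\mathbb E\sigma,\qquad D\chi=2\,\mathbb E[\rho^2\sigma].$$

At a stationary point of $L$ it follows that $D\chi=2\,\mathbb E[(\rho-1)^2\sigma]$. If this point is near $0$, then (8) and Hölder's inequality yield

$$\chi^\gamma\le C\|D\chi\|\le2C\chi^\gamma\,\Big\{\mathbb E\big[(\rho-1)^2\|\sigma\|^{1/(1-\gamma)}\big]\Big\}^{1-\gamma}.$$

The last factor tends to zero as $\theta\to0$, by dominated convergence. Every stationary point close enough to $0$ therefore has $\chi=0$. Such a point gives $y$ its true distribution, and so equals $0$ by local identifiability. $\square$

## Appendix B

Here we show that the estimator $\tilde\theta_n$ of Section 4 exists. We follow the finite-length argument of Absil, Mahony and Andrews (2005); see also Attouch et al. (2010) and, for EM, Noll (preprint).

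**Lemma 2.** *Let $\theta^*$ be locally identifiable. With probability 1, for all large $n$ and every $\theta^{(0)}\in U$, the sequence (2) converges to a fixed point of $\Phi_n$.*

*Proof.* Fix $n$ so large that $\Phi_n(U)\subseteq U$ and $DK_n(U)$ lies in a closed ball $S'\subset S$. Put $s_k=DK_n(\theta^{(k)})$, so that $\theta^{(k+1)}=DA_n(s_k)$. By continuity, it suffices to prove that the numbers $d_k=\|s_{k+1}-s_k\|$ are summable.

The function

$$G(\theta,s)=\theta^\top s-K_n(\theta)-A_n(s)$$

is analytic on $V\times S$ and concave in each argument. At $z_k=(\theta^{(k+1)},s_k)$ its gradient is $(s_k-s_{k+1},0)$, which has norm $d_k$. By (F1), $D^2A_n$ is $\alpha$ times the covariance matrix of a density on $\Theta$, so $D^2A_n\ge2cI$ on $S'$ for some $c>0$. Since $\theta^{(k+1)}$ maximises $G(\cdot,s_{k+1})$ and $s_k$ maximises $G(\theta^{(k+1)},\cdot)$, we have

$$G(z_{k+1})\le G(\theta^{(k+1)},s_{k+1})\le G(z_k)-c\,d_k^2.\tag{9}$$

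The $z_k$ lie in the compact set $U\times S'$, so $G(z_k)$ decreases to a finite limit $G_\infty$. Put $e_k=G(z_k)-G_\infty$. If some $e_k$ is zero, then (9) gives $d_j=0$ for all $j\ge k$, and we are done.

Otherwise, cover the compact set of cluster points of $(z_k)$, on which $G=G_\infty$, by finitely many neighbourhoods where (8) holds. Taking the largest exponent and constant, we get $e_k^\gamma\le Cd_k$ for all large $k$. Concavity of $r\mapsto r^{1-\gamma}$ and (9) then give

$$e_k^{1-\gamma}-e_{k+1}^{1-\gamma}\ge(1-\gamma)e_k^{-\gamma}(e_k-e_{k+1})\ge\frac{(1-\gamma)c}{C}\,d_k.$$

The left-hand side telescopes, so $\sum_k d_k<\infty$. $\square$
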